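# Critical Tag Suppression When the User Profile Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

A user who knows their tag distribution $q$ on $n$ categories can make it look uniform by suppressing a fraction $1-n\,q_{\min}$ of their tags. We ask what this critical suppression becomes when $q$ is unknown, each tag must be published or discarded at once, and the attacker knows the strategy. Tags are assumed i.i.d. with strictly positive probabilities. If the attacker sees only the ordered list of published tags, the critical suppression is unchanged: an explicit rule publishes an exactly i.i.d. uniform sequence at that rate for every $q$. The expected number of extra tags needed for $k$ publications is bounded when the rarest category is unique. Otherwise it grows as $\sqrt k$, and we determine the optimal constant. If the attacker also sees the positions of the suppressed tags, the answer changes. Making every profile indistinguishable from its relabelings, exactly or up to any bounded likelihood ratio, then has critical suppression $1-q_{\min}$, attained by a rule based on Schur polynomials.

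*Keywords:* Privacy, tag suppression, rejection sampling, exact simulation

## 1. Introduction

The tags that a person attaches to web resources reveal their interests. Parra-Arnau, Rebollo-Monedero, Forné, Muñoz and Esparza [1] proposed to conceal those interests by withholding some of the tags. They found the strategy that maximizes the entropy of the apparent profile, and showed that a profile $q$ can be made uniform exactly when the suppression rate is at least

$$\sigma_{\rm crit}=1-n\,q_{\min},\qquad q_{\min}=\min_i q_i .$$

Their analysis takes $q$ as given. Their architecture, however, learns $q$ from the very tags it is filtering. Estimation errors then affect what is published, and an attacker who knows the algorithm may exploit them. This paper asks whether the errors can be kept entirely out of the published data, and at what cost.

### 1.1. Known vs. Unknown Profiles

A user who knows $q$ can publish each tag of category $i$ with probability $q_{\min}/q_i$. The output is i.i.d. uniform, and each publication consumes $1/(n q_{\min})$ tags on average.

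A user who does not know $q$ has two obvious options. Substituting an estimate nearly preserves the rate, but in general loses exactness. Drawing a category uniformly and waiting for it is exact, but consumes $\frac1n\sum_i 1/q_i$ tags per publication, up to $n$ times too many. We want exactness and efficiency together.

### 1.2. Contribution and Plan of this Paper

We assume i.i.d. tags, a strictly positive profile, and immediate, irrevocable decisions. We allow any strictly positive target profile $p$, the uniform one being the case of [1]. There are three results.

1. A single rule publishes an exactly i.i.d. sequence with law $p$, for every $q$, at the rate of a user who knows $q$. Its expected excess consumption over $k$ publications is $O(1)$ if $p_i/q_i$ has a unique maximizer, and $O(\sqrt k)$ otherwise (Theorem 5.3).
2. At every $q$, the coefficient of $\sqrt k$ is the smallest possible among perfectly private rules with apparent profile $p$ (Theorem 5.4).
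3. If the positions of suppressed tags are visible, hiding which category has which probability, for all profiles, limits the published fraction to $q_{\min}$. This limit is attained (Theorem 5.6). Ignorance of $q$ then costs exactly a factor of $n$.

Section 2 reviews related work. Section 3 describes the attackers and the main rule, and Sec. 4 defines its cost. Section 5 contains the theorems and proofs, Sec. 6 gives examples, and Sec. 7 concludes.

## 2. State of the Art

Suppression with a known profile is von Neumann's rejection sampling [2]. Block and Polyanskiy [3] determine the sample complexity of its approximate version. Exact simulation from an unknown source also starts with [2], and continues with the extractors of Elias [4] and Peres [5] and with Bernoulli factories [6]. These procedures may output any symbol they compute, whereas a suppression rule may only pass the symbol that has just arrived. Von Neumann's trick does meet this restriction, if one keeps the second toss of each unequal pair, but it retains only a quarter of the tosses of a fair coin.

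The closest problem we know of is that of Jiang, Austern, Dobriban and Klusowski [7]. They post-process the outputs of a black-box generator so that an attribute of unknown distribution follows a target law. One of their procedures freezes a pilot estimate and then runs rejection sampling, which is the first option of Sec. 1.1. If samples may be stored and reordered, exactness at the optimal rate is easy: draw the desired output and collect samples until it can be filled. We claim nothing new for that setting. Section 6 shows that immediate decisions cost strictly more at second order.

Sabato and Hess [8] study exact emulation of pool-based selection by immediate decisions, and use the waiting rule as a baseline. Lee [9] shows, for a coupling problem with sample access only, that exactness on all inputs has a cost even when source and target coincide. Ye, Liu, Parag and El Rouayheb [10] obtain perfect privacy by redaction for Markov sources, where the secret is a data point and not the distribution.

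Our proofs borrow several ideas.

- Conditioning on a sufficient statistic to obtain exact distribution-free outputs underlies the conditional probability integral transformation [11] and conformal prediction [12].
- Describing a stopping rule by its expected numbers of visits follows Lovász and Winkler [13].
- The lower bound uses an asymptotic form of Basu's theorem [14].
- The growth process of Sec. 5.4 is the Robinson–Schensted shape process of a random word [15, 16].
- Comparing orders of vanishing as a probability tends to zero is a familiar obstruction in exact simulation [6, 17].

To our knowledge, the two rules below and their matching converses are new.

## 3. An Architecture for Suppression without a Known Profile

### 3.1. User Model

The user generates i.i.d. tags $X_1,X_2,\dots$ with distribution $q$ on $\{1,\dots,n\}$, where $n\ge2$. All profiles, including the target $p$, are strictly positive. A *rule* decides whether to publish $X_t$ from $X_1,\dots,X_t$ and a private random seed. It may depend on $p$ but not on $q$.

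Let $T_k$ be the position of the $k$th published tag, with $T_0=0$, and let $Y_k=X_{T_k}$. For $N\in\mathbb Z^n$ we write $|N|=\sum_iN_i$ and $q^N=\prod_i q_i^{N_i}$. The $i$th unit vector is $e_i$.

### 3.2. Adversarial Model

We consider two attackers, both of whom know the rule. The *content attacker* observes $Y_1,Y_2,\dots$. The *timing attacker* observes the *record*, which is the sequence $X_1,X_2,\dots$ with each suppressed tag replaced by a blank $\bot$. The latter arises, for example, when one tag is generated per time slot and publications carry timestamps.

### 3.3. Privacy Criteria

Against the content attacker, a rule is *perfectly private with apparent profile $p$* if the following hold.

- It almost surely publishes infinitely many tags.
- The law of $(Y_k)_{k\ge1}$ does not depend on $q$.
- Each $Y_k$ has law $p$, and the empirical distribution of $Y_1,\dots,Y_k$ tends to $p$ in probability.

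A rule whose output is i.i.d. with law $p$ for every $q$ qualifies.

Against the timing attacker, let $P_q(h)$ be the probability that the record begins with the word $h$. If $h$ contains category $i$, then $P_q(h)\le q_i$. Hence a record whose law is independent of $q$ is entirely blank, and we must ask for less. A rule is *$\varepsilon$-label-private* if

$$P_q(h)\le e^{\varepsilon}P_{q'}(h)\tag{1}$$

for every $h$, every $q$, and every $q'$ obtained by permuting the entries of $q$. The attacker may learn how concentrated the user's interests are, but (1) limits what can be learned about which interests they are.

### 3.4. Architecture

The rule for the content attacker works in *rounds*, each of which publishes at most one tag. It stores two histograms, the *memory* and the *pilot*, both initially empty.

**Round.** A round has parameters $m\ge1$ and $\rho\in(0,1]$, and starts from a memory $M$ with $|M|=m-1$. Let $\mu(N)=|N|!/\prod_iN_i!$ if $N$ has nonnegative entries, and $\mu(N)=0$ otherwise. For $M\in\mathbb Z^n$ with $|M|=m-1$, define

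$$g(M)=\max\Big\{\mu(M),\ \rho\max_i p_i\,\mu(M+e_i)\Big\}.\tag{2}$$

The round proceeds as follows.

1. Read the next tag, say $i$, and set $N=M+e_i$.
2. With probability $\rho p_i\mu(N)/g(M)$, publish it and end with memory $N$ and outcome $Z=i$.
3. Otherwise suppress it, and choose one of the following moves with probability proportional to its weight:
   - with weight $(1-\rho)\mu(N)$, end with memory $N$ and outcome $Z=\bot$;
   - for each $l$, with weight $g(N-e_l)-\mu(N-e_l)$, set $M=N-e_l$ and return to step 1.

Since $\sum_l\mu(N-e_l)=\mu(N)$, the weights in step 3 add up to

$$w(N)=\sum_i\big[g(N-e_i)-\rho p_i\mu(N)\big].\tag{3}$$

Each summand is nonnegative, and one of them is positive whenever step 3 can be reached. During a round an entry of $M$ may equal $-1$, in which case the rule waits for that category.

**Scheduler.** Round $j$ is run with

$$m_j=j-\lfloor\sqrt{j-1}\rfloor,\qquad \rho_j=\min\Big\{1,\ \min_i\frac{\hat q_i}{p_i}+j^{-1/8}\Big\},$$

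where $\hat q$ is the empirical distribution of the pilot, and $\rho_1=1$. After round $j$, if $j$ is a perfect square, a uniformly random element of the memory is moved to the pilot. Thus round $j$ starts with $\lfloor\sqrt{j-1}\rfloor$ elements in the pilot and $m_j-1$ in the memory.

We call this the *histogram rule*.

## 4. Formulation of the Cost of an Unknown Profile

Define

$$\Lambda=\max_i\frac{p_i}{q_i},\qquad I=\Big\{i:\frac{p_i}{q_i}=\Lambda\Big\},\qquad \kappa=\mathrm E\max_{i\in I}\frac{G_i}{\sqrt{q_i}},$$

where the $G_i$ are independent standard normal variables. We call $I$ the set of *bottleneck* categories. Note that $\kappa=0$ if and only if $|I|=1$.

A user who knows $q$ needs $\Lambda$ tags per publication. For uniform $p$, we have $1-1/\Lambda=\sigma_{\rm crit}$, and the bottlenecks are the rarest categories. The *regret* of a perfectly private rule is

$$R_k=\mathrm E\,T_k-\Lambda k .$$

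Let $D_i(k)$ be the number of tags of category $i$ suppressed up to time $T_k$. If $\mathrm ET_k<\infty$, Wald's identity gives

$$\mathrm E\,D_i(k)=q_i\,\mathrm ET_k-kp_i=q_iR_k\qquad(i\in I).\tag{4}$$

The regret therefore measures the bottleneck tags that are wasted. In particular, it is nonnegative and nondecreasing.

## 5. Optimal Tag Suppression for an Unknown Profile

Throughout, $p$ and $q$ are fixed, and implied constants may depend on them. The letter $c$ denotes a positive constant of this kind.

### 5.1. Exactness of a Round

Our first lemma says that a round returns a memory distributed as a fresh sample and independent of what was published. The memory can thus be reused indefinitely.

**Lemma 5.1 (Balance).** *Suppose that a round starts from a multinomial memory $M\sim\mathrm{Mult}(m-1,q)$, independent of the unread tags. Then it ends almost surely, its final memory is $\mathrm{Mult}(m,q)$ and independent of $Z$, and $\mathrm P(Z=i)=\rho p_i$. The expected number of tags read is*

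$$C_m(\rho)=\mathrm E\max\{1,\rho\hat\Lambda_m\}+\rho\sum_i\frac{p_i}{q_i}(1-q_i)^m,\qquad \hat\Lambda_m=\max_i\frac{m\,p_i}{M_i+1}.\tag{5}$$

*Moreover, $C_m(\rho)\le1+\sum_ip_i/q_i$.*

**Proof** The successive values of $M$ at step 1 form a Markov chain on the finite set $\{g>0\}$, killed when the round ends. Let $\Pi$ be its substochastic transition matrix and $\nu(M)=\mu(M)q^M$ its initial law. We shall show that the expected number of visits to $M$ is $\bar\nu(M)=g(M)q^M$.

Apply one transition to the measure $\bar\nu$. The mass that arrives at $N$ by reading $i$ is $g(N-e_i)q^N$, and the part of it that is published is

$$\rho p_i\,\mu(N)q^N.\tag{6}$$

By (3), the total mass entering step 3 at $N$ is $w(N)q^N$. Hence the mass that ends at $N$ with outcome $\bot$ is

$$(1-\rho)\,\mu(N)q^N,\tag{7}$$

and the mass sent to $N-e_l$ is $[g(N-e_l)-\mu(N-e_l)]q^N$. Summing over the ways of reaching $M$,

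$$(\bar\nu\Pi)(M)=\sum_l[g(M)-\mu(M)]\,q^{M+e_l}=\bar\nu(M)-\nu(M).$$

It follows that $\sum_{r<L}\nu\Pi^r=\bar\nu-\bar\nu\Pi^L\le\bar\nu$ for every $L$. The expected numbers of visits are thus at most $\bar\nu$, so the round ends almost surely and its exit probabilities are at most (6) and (7). These bounds add up to one, so they all hold with equality. This gives the stated joint law.

From every state with $g(M)>0$, some tag is published with positive probability. Equality in (6) therefore forces the expected number of visits to $M$ to be $\bar\nu(M)$, and

$$C_m(\rho)=\sum_Mg(M)q^M .$$

For nonnegative $M$ we have $\mu(M+e_i)=\mu(M)\,m/(M_i+1)$, which gives the first term of (5). Every other state has exactly one negative entry, $M_i=-1$, and there $g(M)=\rho p_i\mu(M+e_i)$. These states give the second term. For the last assertion, bound the maxima in (2) by sums and use $\sum_M\mu(M+e_i)q^M=1/q_i$. □

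### 5.2. Critical Suppression

**Lemma 5.2.** *As $m\to\infty$,*

$$\mathrm E\hat\Lambda_m=\Lambda+\frac{\Lambda\kappa+o(1)}{\sqrt m}.$$

*If $|I|=1$, then $\mathrm E\hat\Lambda_m\le\Lambda+O(e^{-cm})$.*

**Proof** Outside an event of probability $O(e^{-cm})$, we have $M_i\ge mq_i/2$ for all $i$, and the maximum defining $\hat\Lambda_m$ is attained in $I$. Since $\hat\Lambda_m\le m$, that event contributes an exponentially small amount. If $I=\{i\}$, the second claim follows from

$$\mathrm E\frac{mp_i}{M_i+1}=\Lambda\big(1-(1-q_i)^m\big)\le\Lambda .$$

In general, put $\delta_i=(M_i+1-mq_i)/(mq_i)$. Outside the exceptional event, $mp_i/(M_i+1)=\Lambda(1-\delta_i)+O(\delta_i^2)$ for $i\in I$. Hence

$$\mathrm E\hat\Lambda_m=\Lambda+\Lambda\,\mathrm E\max_{i\in I}(-\delta_i)+O(1/m).$$

The vector $\sqrt m\,\delta$ is bounded in $L^2$ and converges in law to $\big(G_i/\sqrt{q_i}-\sum_l\sqrt{q_l}\,G_l\big)_i$. The subtracted term is common to all coordinates and has mean zero, so $\sqrt m\,\mathrm E\max_{i\in I}(-\delta_i)\to\kappa$. □

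**Theorem 5.3 (Achievability).** *For every $q$, the histogram rule publishes an infinite i.i.d. sequence with law $p$, and*

$$R_k\le2\kappa\sqrt{\Lambda k}+o(\sqrt k).$$

*If $|I|=1$, then $\sup_kR_k<\infty$. In that case the total number of bottleneck tags ever suppressed has finite mean.*

**Proof** Let $\mathcal H_j$ be the $\sigma$-field generated by the outcomes $Z_1,\dots,Z_{j-1}$ and the elements moved to the pilot before round $j$. Removing a uniformly random element from a $\mathrm{Mult}(m,q)$ histogram yields a $q$-distributed element and an independent $\mathrm{Mult}(m-1,q)$ histogram. By Lemma 5.1 and induction, the pilot elements are i.i.d. with law $q$, and given $\mathcal H_j$ the memory at the start of round $j$ is $\mathrm{Mult}(m_j-1,q)$. Therefore

$$\mathrm P(Z_j=i\mid\mathcal H_j)=\rho_jp_i,\tag{8}$$

and the conditional expected length of round $j$ is $C_{m_j}(\rho_j)$.

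For $j\ge2$, let $E_j$ be the event that $|\min_i\hat q_i/p_i-1/\Lambda|\le j^{-1/8}/2$ at the start of round $j$. Hoeffding's inequality gives $\mathrm P(E_j^c)=O(e^{-cj^{1/4}})$, which is summable. On $E_j$,

$$\frac1\Lambda\le\min\Big\{1,\frac1\Lambda+\frac{j^{-1/8}}2\Big\}\le\rho_j\le\frac1\Lambda+2j^{-1/8}.\tag{9}$$

Let $\tau_k$ be the round of the $k$th publication. Since $\{\tau_k\ge j\}\in\mathcal H_j$, (8) gives $\mathrm E\sum_{j\le\tau_k}\rho_j\le k$. By (9),

$$\mathrm E\tau_k\le\Lambda k+O(1).\tag{10}$$

Thus $\tau_k$ is almost surely finite and $\mathrm E\sum_{j\le\tau_k}\rho_j=k$. By (8), given $\mathcal H_j$ and the fact that round $j$ publishes, the published tag has law $p$. Summing over the values of $\tau_k$ shows that $Y_k$ has law $p$ given $Y_1,\dots,Y_{k-1}$. The output is therefore i.i.d., and

$$R_k=\mathrm E\sum_{j\le\tau_k}\big[C_{m_j}(\rho_j)-\Lambda\rho_j\big].\tag{11}$$

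Now take $m=m_j$ and a number $\rho$ in the range (9). By (5),

$$C_m(\rho)-\Lambda\rho=\rho\,(\mathrm E\hat\Lambda_m-\Lambda)+\mathrm E(1-\rho\hat\Lambda_m)_++O(e^{-cm}).$$

We bound the middle term in two cases.

- If $\Lambda>1$ and $j$ is large, then $\rho\hat\Lambda_m<1$ implies $M_i+1>mq_i+mp_ij^{-1/8}/2$ for $i\in I$. This has probability $O(e^{-cj^{3/4}})$.
- If $\Lambda=1$, then $q=p$, $|I|=n\ge2$ and $\rho=1$. Since $\sum_i(M_i+1)=m+n-1$, we have $\hat\Lambda_m\ge m/(m+n-1)$, so the term is at most $n/m$.

By Lemma 5.2, on $E_j$ the $j$th summand of (11) is at most a deterministic number $\eta_j\ge0$, where $\eta_j=(\kappa+o(1))/\sqrt j$, and $\sum_j\eta_j<\infty$ if $|I|=1$. The summands are uniformly bounded, so the events $E_j^c$ contribute $O(1)$ in total. This proves the claim for $|I|=1$. In general, for every $\delta>0$,

$$R_k\le2(\kappa+\delta)\,\mathrm E\sqrt{\tau_k}+O_\delta(1),$$

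and we conclude by Jensen's inequality and (10). □

### 5.3. Tied Bottlenecks

When several categories are bottlenecks, one of them will by chance be underrepresented in the input. A perfectly private output cannot reflect which one, because the shortage might equally be due to a slightly different profile. The other bottlenecks must then be suppressed to compensate. Accounting for this at every stage of the stream gives the exact constant.

**Theorem 5.4 (Converse).** *Every perfectly private rule with apparent profile $p$ satisfies, at every $q$,*

$$\liminf_{k\to\infty}\frac{R_k}{\sqrt k}\ge2\kappa\sqrt\Lambda .$$

*Hence the histogram rule has $R_k=2\kappa\sqrt{\Lambda k}+o(\sqrt k)$, and is optimal to this order at all profiles simultaneously.*

**Proof** We may assume that $|I|\ge2$ and that the lower limit is finite. Restrict $k$ to a subsequence along which it is attained. Fix $0\le\alpha<\beta\le1$ and $\gamma>\beta$, and set

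$$a=\lfloor\alpha k\rfloor,\qquad b=\lfloor\beta k\rfloor,\qquad t=\lfloor\gamma\Lambda k\rfloor .$$

We shall prove that

$$\liminf\frac{R_b-R_a}{\sqrt k}\ge\kappa\sqrt\Lambda\ \frac{\beta-\alpha}{\sqrt\gamma}.\tag{12}$$

This suffices. Indeed, let $\gamma\downarrow\beta$ and add (12) over the intervals $[(l-1)/L,\,l/L]$ for $l=1,\dots,L$. The resulting bound, $\kappa\sqrt\Lambda\sum_{l=1}^L(lL)^{-1/2}$, tends to $2\kappa\sqrt\Lambda$ as $L\to\infty$.

*Step 1: publication times concentrate.* Fix $i_0\in I$ and $\delta\in(0,1)$. The first $j$ published tags contain $(\Lambda q_{i_0}+o_P(1))j$ copies of $i_0$. The first $\lfloor(\Lambda-\delta)j\rfloor$ input tags contain only $((\Lambda-\delta)q_{i_0}+o_P(1))j$. Thus $\mathrm P(T_j\le(\Lambda-\delta)j)\to0$. As $\delta$ is arbitrary, $\mathrm E(\Lambda j-T_j)_+=o(j)$. For $j\in\{a,b\}$ we have $R_j\le R_k=O(\sqrt k)$, so

$$\mathrm E|T_j-\Lambda j|=R_j+2\,\mathrm E(\Lambda j-T_j)_+=o(k).\tag{13}$$

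*Step 2: passage to a limit.* For $i\in I$, let

$$f_i(x)=\frac{\mathbf 1\{x=i_0\}}{q_{i_0}}-\frac{\mathbf 1\{x=i\}}{q_i},\qquad F_i(r)=\sum_{l\le r}f_i(X_l).$$

Each $f_i$ has mean zero under $q$. Define vectors indexed by $I$:

$$B=\frac{F(t)}{\sqrt k},\qquad U=\frac{F(T_b)-F(T_a)}{\sqrt k},\qquad V=\frac1{\sqrt k}\sum_{a<j\le b}f(Y_j),\qquad d_i=\frac{D_i(b)-D_i(a)}{q_i\sqrt k}.$$

Every tag is either published or suppressed. Together with (4), this gives

$$d_{i_0}-d_i=U_i-V_i,\qquad d_i\ge0,\qquad \mathrm Ed_i=\frac{R_b-R_a}{\sqrt k}.\tag{14}$$

By orthogonality of martingale increments and (13), for $j\in\{a,b\}$,

$$\mathrm E\big(F_i(T_j)-F_i(\lfloor\Lambda j\rfloor)\big)^2=\mathrm Ef_i(X_1)^2\cdot\mathrm E\big|T_j-\lfloor\Lambda j\rfloor\big|=o(k).$$

The central limit theorem now shows that $(U,B)$ converges in law to $(W(\beta)-W(\alpha),\,W(\gamma))$, where

$$W_i=\sqrt\Lambda\,\Big(\frac{\omega_{i_0}}{\sqrt{q_{i_0}}}-\frac{\omega_i}{\sqrt{q_i}}\Big)$$

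and the $\omega_i$ are independent standard Brownian motions.

By (14), $d$ and $V$ are tight. Pass to a further subsequence along which the lower limit in (12) is attained and $(d,U,V,B)$ converges in law to some $(d^*,U^*,V^*,B^*)$. The first two relations of (14) persist in the limit. By Fatou's lemma, each $\mathrm Ed_i^*$ is at most the left side of (12). In particular, $V^*$ is integrable.

*Step 3: privacy makes $V^*$ independent of $B^*$.* Fix $\theta\in\mathbb R^I$. For large $k$,

$$q^\theta_x=q_x\big(1+\theta\cdot f(x)/\sqrt k\big)$$

defines a strictly positive profile. The likelihood ratio of the first $t$ tags is $\mathcal L=\prod_{l\le t}\big(1+\theta\cdot f(X_l)/\sqrt k\big)$. For a constant $c_\theta$, it satisfies

$$\ln\mathcal L=\theta\cdot B-c_\theta+o_P(1),\qquad \mathrm E\mathcal L^2=(1+O(1/k))^t=O(1).$$

Let $A=\{T_b\le t\}$, and let $\varphi$ be bounded and continuous. Decisions are immediate, so $A$ and $\varphi(V)\mathbf 1_A$ are determined by the seed and $X_1,\dots,X_t$. Consequently,

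$$\mathrm E_{q^\theta}[\varphi(V)\mathbf 1_A]=\mathrm E[\varphi(V)\mathbf 1_A\mathcal L].$$

By (13), $\mathrm P(A^c)\to0$. By the Cauchy–Schwarz inequality, $\mathrm P_{q^\theta}(A^c)=\mathrm E[\mathcal L\mathbf 1_{A^c}]\to0$ as well. Since $V$ is a function of the published sequence, perfect privacy gives

$$\mathrm E\varphi(V)=\mathrm E_{q^\theta}\varphi(V)=\mathrm E[\varphi(V)\mathcal L]+o(1).$$

The variables $\mathcal L$ are uniformly integrable, so in the limit $\mathrm E\varphi(V^*)=e^{-c_\theta}\,\mathrm E[\varphi(V^*)e^{\theta\cdot B^*}]$. Taking $\varphi=1$ identifies $c_\theta$, and we obtain

$$\mathrm E\big[(\varphi(V^*)-\mathrm E\varphi(V^*))\,e^{\theta\cdot B^*}\big]=0\qquad\text{for all }\theta .$$

By uniqueness of Laplace transforms, $\mathrm E[\varphi(V^*)\mid B^*]=\mathrm E\varphi(V^*)$. This proves independence.

*Step 4: the underrepresented bottleneck.* Let $J\in I$ maximize $B_i^*$, and put $\pi_i=\mathrm P(J=i)$. Since $\mathrm EU_i^*=0$, (14) gives $\mathrm EV_i^*=\mathrm Ed_i^*-\mathrm Ed_{i_0}^*$. By Step 3,

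$$0\le\mathrm Ed_J^*=\mathrm Ed_{i_0}^*-\mathrm EU_J^*+\sum_i\pi_i\,\mathrm EV_i^*=\sum_i\pi_i\,\mathrm Ed_i^*-\mathrm EU_J^* .$$

The left side of (12) is therefore at least $\mathrm EU_J^*$. Finally, $\mathrm E[U^*\mid B^*]=\frac{\beta-\alpha}{\gamma}B^*$, so

$$\mathrm EU_J^*=\frac{\beta-\alpha}\gamma\,\mathrm E\max_{i\in I}B_i^*=\frac{\beta-\alpha}\gamma\,\kappa\sqrt{\Lambda\gamma}.$$

This proves (12). □

The proof uses privacy only in an arbitrarily small neighborhood of $q$. Knowing the profile in advance to any fixed positive precision therefore does not lower the constant.

### 5.4. Visible Timing

We turn to the timing attacker. For a partition $\lambda=(\lambda_1\ge\dots\ge\lambda_n\ge0)$, a semistandard tableau of shape $\lambda$ fills the diagram of $\lambda$ with entries in $\{1,\dots,n\}$, weakly increasing along rows and strictly increasing down columns. Let $K_\lambda(N)$ count those with $N_i$ entries equal to $i$ for each $i$. Set $K_\lambda=0$ if $\lambda$ is not a partition.

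We use three known facts, all stated in [16].

- The Schur polynomial $s_\lambda(q)=\sum_NK_\lambda(N)q^N$ is symmetric.
- Pieri's rule holds:
$$\sum_iK_\lambda(N-e_i)=\sum_lK_{\lambda+e_l}(N).\tag{15}$$
- Let $\dim\lambda$ count the ways of building $\lambda$ one box at a time through partitions. If a random partition $\lambda$ of $t$ has law $\dim\lambda\cdot s_\lambda(q)$, and $q^\downarrow$ is $q$ in decreasing order, then [16, Theorem 1.1]
$$\mathrm E\,\|\lambda/t-q^\downarrow\|_2^2\le n/t.\tag{16}$$

**Lemma 5.5.** *For every partition $\lambda$, every $N$ and every $i$, we have $K_{\lambda+e_n}(N)\le K_\lambda(N-e_i)$.*

**Proof** All entries in row $n$ of a tableau equal $n$. Deleting the last box of that row is an injection, which proves the case $i=n$. The other cases follow by symmetry. □

The *shape rule* stores the histogram of all tags read and a partition $\lambda$, both initially zero. When a tag $i$ arrives and brings the histogram to $N$, it acts as follows.

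- With probability $p_iK_{\lambda+e_n}(N)/K_\lambda(N-e_i)$, it publishes the tag and replaces $\lambda$ by $\lambda+e_n$.
- Otherwise it suppresses the tag and replaces $\lambda$ by $\lambda+e_l$, choosing $l<n$ with probability proportional to $K_{\lambda+e_l}(N)$.

**Theorem 5.6 (Critical suppression with visible timing).** *Let $N(t)$ be the histogram of $X_1,\dots,X_t$.*

i. *If a rule is $\varepsilon$-label-private for some $\varepsilon<\infty$, then it almost surely publishes at most $\min_iN_i(t)$ of the first $t$ tags.*

ii. *The shape rule is $0$-label-private. Its published tags are i.i.d. with law $p$ and independent of the publication times. On average, it publishes at least $q_{\min}t-\sqrt{nt}$ of the first $t$ tags.*

*Consequently, for every $\varepsilon\in[0,\infty)$ and every $q$, the least long-run expected suppression rate of an $\varepsilon$-label-private rule is $1-q_{\min}$.*

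**Proof** (i) Call an input word $x$ *compatible* with a record $h$ of the same length if the rule, fed $x$, produces $h$ with positive probability. This notion does not involve $q$. For a record $h$ that has a compatible word, let $v_i(h)$ be the least number of occurrences of $i$ in such a word.

Take $q_i=\delta$, with all other entries equal. As $\delta\downarrow0$, the probability $P_q(h)$ is of exact order $\delta^{v_i(h)}$. Exchanging two categories and applying (1) in both directions shows that $v_i(h)$ has the same value $v(h)$ for all $i$.

Now extend $h$ by one symbol. Because decisions are immediate, deleting the last letter of a word compatible with the extension leaves a word compatible with $h$. If the added symbol is a published $i$, the deleted letter must be $i$. Thus, for extensions that can occur,

$$v(h\bot)\ge v(h),\qquad v(hi)=v_i(hi)\ge v_i(h)+1=v(h)+1 .$$

By induction, $v(h)$ is at least the number of publications in $h$. The actual input is almost surely compatible with the actual record, so it contains every category at least that many times.

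(ii) Let $\lambda(t)$ be the partition after $t$ tags. Fix a path of partitions, growing one box at a time from zero to a partition $\lambda$ of $t$, and a word $y$ of length $\lambda_n$. Write $p(y)=\prod_jp_{y_j}$. We claim that

$$\mathrm P\big(\text{the path is followed},\ y\text{ is published},\ N(t)=N\big)=p(y)\,K_\lambda(N)\,q^N.\tag{17}$$

This is clear for $t=0$. Assume it at time $t$, and let $|N|=t+1$. The mass that reaches $N$ by reading $i$ is $p(y)K_\lambda(N-e_i)q^N$. The rule therefore never divides by zero, and by Lemma 5.5 its publication probability is at most one.

The mass that publishes $i$ is $p(y)\,p_i\,K_{\lambda+e_n}(N)q^N$, as (17) requires. This also holds when $K_\lambda(N-e_i)=0$, since the lemma then makes it vanish. By (15), the remaining mass at $N$ is

$$p(y)q^N\Big[\sum_iK_\lambda(N-e_i)-K_{\lambda+e_n}(N)\Big]=p(y)q^N\sum_{l<n}K_{\lambda+e_l}(N).$$

The choice of $l$ is thus well defined whenever it is needed, and it gives $\lambda+e_l$ the mass required by (17). This completes the induction.

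Summing (17) over $N$, the path and the published word have joint probability $p(y)\,s_\lambda(q)$. This is symmetric in $q$, and the record is a function of the path and $y$, so the rule is $0$-label-private. The path determines the publication times, and the product form shows that the published tags are i.i.d. with law $p$ given the path.

Finally, $\lambda(t)$ has law $\dim\lambda\cdot s_\lambda(q)$, and the number of publications is $\lambda_n(t)$. By (16), $\mathrm E\lambda_n(t)\ge q_{\min}t-\sqrt{nt}$. The last assertion follows from (i) and $\mathrm E\min_iN_i(t)\le q_{\min}t$. □

The loss of a factor $n$ requires visible timing, an unknown profile and immediate decisions together.

- With hidden timing, Theorem 5.3 publishes a fraction $nq_{\min}$.
- With a known profile, the strategy of Sec. 1.1 produces an i.i.d. record in which each category has probability $q_{\min}$. This law is the same for all relabelings.
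- With decisions delayed to the end of a block of length $t$, one can publish $\min_iN_i(t)$ uniformly chosen tags of each category. Given this minimum, whose law is symmetric in $q$, the record is a uniformly random arrangement of its symbols. The published fraction tends to $nq_{\min}$ as $t\to\infty$.

## 6. Numerical Examples

We evaluate the formulas above with uniform $p$.

**The example of [1].** For $q=(0.1,0.2,0.7)$, we have $\Lambda=10/3$. The long-run suppression rates are as follows.

| Profile | Attacker | Rule | Suppression |
|---|---|---|---|
| known | either | rejection sampling | 0.700 |
| unknown | content | wait for a random category | 0.817 |
| unknown | content | histogram rule (optimal) | 0.700 |
| unknown | timing | shape rule (optimal) | 0.900 |

By (5), the costs $C_m(1)$ for $m=1,2,3,4$ are approximately $5.476$, $4.810$, $4.296$ and $4.179$, and they tend to $3.333$. The rarest category is unique, so the histogram rule has bounded regret.

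**Tied profiles.** The profile $q=(0.1,0.1,0.8)$ has the same critical suppression, but $\kappa=1/\sqrt{0.1\pi}$, and the optimal regret is asymptotically about $6.51\sqrt k$. For a coin that happens to be fair, the optimal regret is asymptotic to $2\sqrt{2k/\pi}$. That many tosses must be discarded solely because the coin might have been biased.

**Comparison with storing and reordering.** Consider the collecting scheme of Sec. 2, whose demanded counts are $K\sim\mathrm{Mult}(k,p)$. Letting tags arrive as a unit-rate Poisson process shows that it reads $\mathrm E\max_i\Gamma_i/q_i$ tags on average. Here, given $K$, the $\Gamma_i$ are independent gamma variables with shapes $K_i$ and unit scale.

The vector $(\Gamma-kp)/\sqrt k$ is centered and asymptotically normal, with covariance $2\,\mathrm{diag}(p)-pp^{\mathsf T}$. After division by $q_i$, the rank-one part does not affect differences between bottleneck coordinates. The expected cost is therefore $\Lambda k+\kappa\sqrt{2\Lambda k}+o(\sqrt k)$. At a tie, the best rule with immediate decisions thus has asymptotically $\sqrt2$ times the regret of this scheme.

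## 7. Concluding Remarks

For i.i.d. tags and an attacker who sees only the published sequence, the critical suppression of [1] can be reached with perfect privacy and no knowledge of the profile. The additional cost is bounded when the bottleneck is unique. Otherwise its optimal value is $2\kappa\sqrt{\Lambda k}+o(\sqrt k)$. Against an attacker who also sees the timing, label privacy raises the critical suppression from $1-nq_{\min}$ to $1-q_{\min}$, whatever the finite value of $\varepsilon$.

These results have limits. The regret bounds hold for each fixed profile and are not uniform near ties. The timing converse relies on a multiplicative guarantee over all positive profiles, so it does not cover additive error or profiles bounded away from zero. Label privacy also leaves the sorted profile exposed. Finally, we have treated only the maximum-privacy end of the trade-off curve of [1]. The optimal rate under a fixed finite decision delay remains open.
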